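# The price of partial annotation: A sharp law for federated partially supervised segmentation

Claude

*Autonomous unpublished manuscript*

**eTOC blurb**

Suppose that each hospital annotates only its own organs. This work determines how much is lost because no image is ever annotated in full.

**Highlights**

- Partial annotation matches full annotation up to polylogarithmic factors in the image size
- The comparison covers every model class, bounded class-wise loss and annotation pattern
- The trade-off between extra annotation and excess risk is an exact staircase

**THE BIGGER PICTURE** Partially supervised segmentation assumes that organs annotated on different images can replace organs annotated on the same image. This is far from obvious, since jointly annotated organs can reveal relations that no single annotation shows. We justify the assumption in the minimax sense and determine its limits.

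## SUMMARY

We compare the minimax excess risk of partial and full annotation for an arbitrary model class. Suppose that $n$ fully annotated images of size $m$ give excess risk $\varepsilon$ under arbitrary label noise. We prove that $O(n\ln(m/\delta))$ single-organ annotations per organ give excess risk $O(\varepsilon\ln(m/\delta))+\delta$, whatever the number of organs. With $nm^{\alpha}$ annotations per organ and $1/\alpha$ not an integer, the excess risk is at most $\lceil1/\alpha\rceil\varepsilon+o(1)$. The factor $\lceil1/\alpha\rceil$ is optimal, already for Dice loss. The upper bound extends to arbitrary annotation patterns and known domain shifts. Its proof repeatedly replaces a hypothetical fully annotated sample by pseudo labels that keep its value for learning and carry geometrically less information.

**Keywords:** Federated Learning; Medical Image Segmentation; Partial Label; Minimax Risk

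## INTRODUCTION

In federated partially supervised segmentation (FPSS), clients with different image distributions annotate different classes and train one model for all of them. Jiang et al. [1] formulate this task and propose the UFPS framework. They attribute part of its gain to interactions between classes. UFPS reaches a mean Dice score of 74.95, against 81.76 for centralized training on full annotations. This leaves a basic question open. *Are full annotations inherently more valuable, or is it enough that every organ is annotated often enough on every kind of image?*

There are two obstacles to an answer. First, partial annotations do not determine the joint law of the labels, so they cannot be used to simulate full annotations. Second, a bound through the capacity of the network does not settle the question. One mask carries many bits, and the best learner may need far fewer images than uniform convergence requires. The comparison must be with that learner, whatever it is.

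The contributions are:

- We bound the minimax excess risk of partial annotation by that of full annotation, with logarithmic losses in sample size and accuracy (Theorem 1). No complexity measure of the model class appears.
- For Dice loss, we extend the bound to benchmarks that accept only non-overlapping masks (Theorem 2).
- We prove a matching lower bound, which determines the trade-off between annotation and accuracy (Theorem 3 and Corollary 2).

## RELATED WORK

### Partially Supervised Segmentation

Existing methods use anatomical priors [2], modified losses [3], or task-conditioned networks [4]. Federated versions appear in [1, 5], and [6] compares losses across domains. The evidence in these works that partial labels can replace full ones is experimental. The theorems of [1] concern data augmentation and the convergence of its optimizer.

### Multi-output Learning

Raman, Subedi and Tewari [7] show that a multi-output class is learnable exactly when each output is, and ask for efficient and optimal algorithms. They pad missing outputs with random labels, which costs a factor of the number of classes. They also use the reduction of Hopkins et al. [8], which runs a learner on all labelings of a sample. For masks, this costs a factor of the image size. These are the closest general reductions known to us. Theorem 1 avoids both costs.

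### Comparison of Supervision

Van Rooyen and Williamson [9] compare clean and corrupted data when the corruption has a left inverse. Partial annotation has none. Our Lemma 2.1(b) is a scaled form of the less noisy order between channels [10].

We use several known tools. Lemma 3.1 is the pinning argument [11, 12]. Bounds on excess risk through conditional mutual information appear in [13, 14]. Our clocks come from rounding by exponential clocks [15]. The lower bound combines secret sharing [16] with labels that encode the hypothesis, as in [17].

## RESULTS

### Motivating example

Let two organs have masks that encode $f(x)$ and $f(x)+\sigma$. Here $f$ is a random function and $\sigma$ describes how to segment all other organs. One fully annotated image reveals $\sigma$. Separate annotations of the two organs on different images reveal nothing about it.

Label noise can erase these two masks, so a noise-tolerant learner cannot depend on them. It can still benefit from several layers of such masks, by using the highest layer that survives. Each layer must be much longer than the one it describes, so an image has room for only logarithmically many. Our results show that this layered example is the worst case.

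### Problem formulation

Let $X$ be a finite set of images. There are $K$ classes with finite label sets $Y_1,\dots,Y_K$, and $Y=\prod_cY_c$. The problem has *size* $m\ge2$ if $\ln|X|\le m$ and $\ln|Y_c|\le m$ for all $c$. For digital images and masks, $m$ is proportional to the number of voxels.

Let $H$ be a finite set of models, such as all floating-point weights of a network. No bound depends on $|H|$. For losses $\ell_c\in[0,1]$ and a law $D$ on $X\times Y$, put

$$R_D(h)=\frac1K\sum_{c=1}^K\mathbb E_D\,\ell_c(h,x,y_c),\qquad \operatorname{opt}(D)=\min_{h\in H}R_D(h).$$

The Dice loss is $1-\operatorname{Dice}(h_c(x),y_c)$, where $\operatorname{Dice}(A,A')=2|A\cap A'|/(|A|+|A'|)$ and $0/0=0$.

Client $i$ annotates a set $C_i$ of at most $b$ classes. A *record* consists of a client index, an image and that client's labels. Records are independent, with law

$$O_D(i,x,y_{C_i})=w_i(x)\,D(x,y_{C_i}).\tag{Equation 1}$$

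The known weights $w_i(x)\ge0$ describe the domain shift. If $D$ is the pooled population, then $w_i(x)$ is the probability that image $x$ belongs to client $i$. We call $D$ *admissible* if $\sum_{i,x}w_i(x)D(x)=1$. Define the *coverage* $\kappa$, assumed positive, and the constant $\Lambda$ by

$$\kappa=\min_{x,c}\sum_{i:\,c\in C_i}w_i(x),\qquad \Lambda=\frac{1+\ln b}{\kappa}.$$

In the *basic design*, each of $K$ clients annotates its own class and $w_i=1/K$. Then $\Lambda=K$, and $M$ records contain $M/K$ annotations per class on average.

Fix a family $\mathcal D$ of admissible laws. Let $\varepsilon_{\rm full}(n)$ be the value of

$$\inf_{\hat h}\ \sup_{D\in\mathcal D}\ \big[\mathbb E\,R_D(\hat h)-\operatorname{opt}(D)\big]$$

over randomized learners with outputs in $H$ that receive $n$ samples from $D$. Let $\varepsilon_{\rm part}(M)$ be the same value for $M$ records.

**Assumption 1.** $\mathcal D$ is convex.

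**Assumption 2.** Membership in $\mathcal D$ depends only on the $K$ marginal laws of $(x,y_c)$.

Both hold for the *agnostic family* of all admissible laws. They still hold if we fix the image distribution or impose convex constraints, such as smoothness, on each organ's conditional law.

### Main results

#### Partial annotation competes with full annotation

**Theorem 1.** *Under Assumptions 1 and 2, for all integers $n,r,s\ge1$,*

$$\varepsilon_{\rm part}(rs)\le r\,\varepsilon_{\rm full}(n)+\sqrt{bm\left(\frac{\Lambda n}{s}\right)^{r}}.\tag{Equation 2}$$

**Corollary 1.** *Under the same assumptions, let $0<\delta\le1/2$ and $r=\lceil\ln(bm/\delta^2)\rceil$. Then*

$$\varepsilon_{\rm part}\big(r\lceil e\Lambda n\rceil\big)\le r\,\varepsilon_{\rm full}(n)+\delta.$$

*If $\varepsilon_{\rm full}(n)\le\sqrt{d/n}$ for all $n$, with $d\ge1$, then $O(\Lambda d\,\delta^{-2}\ln^3(bm/\delta))$ records give excess risk at most $2\delta$.*

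The first claim is Equation 2 with $s=\lceil e\Lambda n\rceil$. For the second, take $n=\lceil dr^2/\delta^2\rceil$. Table 1 compares this with the earlier reductions, adapted to the basic design.

**Table 1. Annotations per class that suffice for excess risk $O(\delta)$ when $\varepsilon_{\rm full}(n)\le\sqrt{d/n}$.**

| Method | Annotations per class |
|---|---|
| Full annotation | $d/\delta^2$ |
| Random padding [7], Hamming loss | $K\,d/\delta^2$ |
| Enumeration of labelings [8] | $m\,d/\delta^4$ |
| Corollary 1 | $\ln^3(m/\delta)\,d/\delta^2$ |

To prove Theorem 1, we lend a Bayesian learner one fully annotated sample and then take it back in stages. At each stage the learner reads up to $s$ records and replaces the borrowed sample by a pseudo-labeled one drawn from its posterior. The risk rises by at most $\varepsilon_{\rm full}(n)$. *The information in the borrowed sample beyond the records is multiplied by at most $\Lambda n/s$.* After $r$ stages the sample can be discarded. Notes S2 and S3 give the proof.

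#### Class collision

Pseudo labels assembled from different clients may overlap, and Assumption 2 requires the full-annotation benchmark to tolerate this. For Dice loss the requirement can be removed at the cost of a square root.

**Theorem 2.** *Consider Dice loss. Let $\mathcal D$ consist of all admissible laws with pairwise disjoint masks whose image distribution lies in a given convex set. Then for all integers $n,r,s\ge1$,*

$$\varepsilon_{\rm part}(rs)\le2r\sqrt{3\,\varepsilon_{\rm full}(n)}+\sqrt{bm\left(\frac{\Lambda n}{s}\right)^{r}}.$$

The proof is in Note S4.

#### The staircase law

**Theorem 3.** *For integers $r\ge0$ and $k\ge2$, there is $n=O(k^2\ln(k(r+1)))$ with the following property. For every $M\ge1$, there is a Dice-loss problem in the basic design, with $K=(r+1)k$ classes and size*

$$m=22(r+1)k^5(M+2)^r\lceil\log_2(2k^3M^2)\rceil,$$

*such that, for the agnostic family,*

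$$\varepsilon_{\rm full}(n)\le\frac1{r+1}+\frac5k,\qquad \varepsilon_{\rm part}(M)\ge1-\frac3k.$$

*The lower bound holds even for noise-free disjoint masks and for learners with outputs outside $H$.*

Call a factor $c(m)$ *attainable at overhead* $g(m)$ if

$$\varepsilon_{\rm part}\big(\lceil g(m)Kn\rceil\big)\le c(m)\,\varepsilon_{\rm full}(n)+o(1)\qquad(m\to\infty),$$

uniformly over $n$ and over all agnostic problems of size $m$ in the basic design.

**Corollary 2.**

1. *Let $\alpha>0$, with $1/\alpha$ not an integer. At overhead $m^\alpha$, the smallest attainable constant is exactly $\lceil1/\alpha\rceil$.*
2. *Fix $\beta>1$. At overhead $\ln^\beta m$, the best attainable factor has order $\ln m/\ln\ln m$.*

For example, the exact factor is $2$ for every $\alpha\in(1/2,1)$ and $3$ for every $\alpha\in(1/3,1/2)$. Each stage in the proof of Theorem 1 therefore corresponds to a loss that can really occur. Note S5 proves Theorem 3 and Corollary 2.

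### Ablation of the assumptions

**Noise tolerance.** Theorem 1 fails for the noise-free family, which satisfies Assumption 2 but is not convex.

**Proposition 1.** *For $K\ge3$ and $M\ge2$, there is a noise-free Dice-loss problem in the basic design, of size $O(KM\ln M)$, with $\varepsilon_{\rm full}(1)\le2/K$ and $\varepsilon_{\rm part}(M)\ge0.9$.*

**Computation.** Theorem 1 gives no efficient algorithm. Under a standard assumption, no theorem of this generality can.

**Proposition 2.** *Suppose that one-way functions exist. There are Dice-loss problems in the basic design, with $\lambda^2$ classes and size $\operatorname{poly}(\lambda)$, with two properties. A polynomial-time learner attains agnostic excess risk $O(1/\lambda)$ from full annotations. Every polynomial-time learner that uses records has excess risk $1-O(1/\lambda)$ on some noise-free law.*

Both are proved in Note S6.

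## Discussion

For noise-tolerant learning, annotating organs on the same image has only polylogarithmic minimax value. Up to those factors, it suffices to annotate each organ often enough throughout the target population. Joint annotation can still have a large computational value, by Proposition 2.

The upper bounds have limitations. They assume known weights and positive coverage, and they impose no communication or privacy constraint. They are worst-case comparisons and do not predict the scores in [1]. We do not know whether the square root in Theorem 2 or the third power of the logarithm in Corollary 1 is necessary. The lower bounds hold for pooled records, and hence for every federated protocol.

## SUPPLEMENTAL INFORMATION

### Note S1. Notations

$\mathrm{KL}$ and $I$ denote relative entropy and mutual information in nats. For Dice loss, $S_D(h)=1-R_D(h)$ is the mean Dice score. We use the chain rule, data processing, and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. We also use the fact that

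$$I(Z;Z'\mid T)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z'\mid T,Z)\,\|\,Q_T\big)\tag{Equation S1}$$

for any law $Q_T$ that depends only on $T$.

### Note S2. Unified pseudo labels

For an admissible $D$, define a law $G_D$ on $X\times Y$ as follows.

1. Draw $x$ from the image distribution of $D$.
2. Give each client $i$ an independent exponential clock $\tau_i$ of rate $w_i(x)$. Assign each class to the client with the earliest clock among those that annotate it. Call a client *used* if it receives a class.
3. For each used client $i$, independently draw labels from $D(y_{C_i}\mid x)$. Each class takes its label from the client to which it was assigned.

**Lemma 2.1.** *For admissible $D,D'$ and $h\in H$:*

*(a) $G_D$ and $D$ give the same law to each $(x,y_c)$. In particular, $R_{G_D}=R_D$.*

*(b) $\mathrm{KL}(G_D\|G_{D'})\le\Lambda\,\mathrm{KL}(O_D\|O_{D'})$.*

*(c) $|R_D(h)-R_{D'}(h)|^2\le\frac{b}{2K\kappa}\,\mathrm{KL}(O_D\|O_{D'})$.*

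*Proof.* Given $x$ and the clocks, $y_c$ has law $D(y_c\mid x)$. This proves (a).

For the rest, assume that $\mathrm{KL}(O_D\|O_{D'})$ is finite. Let $P,P'$ be the image distributions, and put

$$\varphi(x)=P(x)\ln\frac{P(x)}{P'(x)}-P(x)+P'(x)\ge0.$$

Put $\Delta_i(x)=P(x)\,\mathrm{KL}\big(D(y_{C_i}\mid x)\,\|\,D'(y_{C_i}\mid x)\big)$ if $w_i(x)P(x)>0$, and $\Delta_i(x)=0$ otherwise. Then $\mathrm{KL}(P\|P')=\sum_x\varphi(x)$. Since both laws are admissible,

$$\mathrm{KL}(O_D\|O_{D'})=\sum_{i,x}w_i(x)\big[\varphi(x)+\Delta_i(x)\big].\tag{Equation S2}$$

Fix $x$. Let $\tau_i'$ be the first time at which every class in $C_i$ is annotated by some other client whose clock has rung. It may be infinite, and it is independent of $\tau_i$. Client $i$ is used exactly when $\tau_i<\tau_i'$, so

$$
\begin{aligned}
\Pr(i\text{ used}\mid x)&\overset{(1)}{=}w_i(x)\int_0^\infty\Pr(\tau_i>t,\ \tau_i'>t)\,dt\\
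&\overset{(2)}{\le}w_i(x)\int_0^\infty\min\{1,be^{-\kappa t}\}\,dt=\Lambda w_i(x).
\end{aligned}
$$

(1) uses the exponential density of $\tau_i$. (2) is a union bound: on this event, some class in $C_i$ has no annotating client whose clock has rung by time $t$.

The law of the clocks given $x$ does not depend on $D$. The chain rule and data processing therefore give

$$\mathrm{KL}(G_D\|G_{D'})\le\sum_x\varphi(x)+\sum_{i,x}\Pr(i\text{ used}\mid x)\,\Delta_i(x).$$

Since $1\le\Lambda\sum_iw_i(x)$, Equation S2 yields (b).

Let $D_c$ be the law of $(x,y_c)$. By data processing and the definition of $\kappa$,

$$\kappa\,\mathrm{KL}(D_c\|D_c')\le\sum_x\sum_{i:\,c\in C_i}w_i(x)\big[\varphi(x)+\Delta_i(x)\big].$$

Summing over $c$ counts each client at most $b$ times. Pinsker's and Jensen's inequalities give $|R_D(h)-R_{D'}(h)|^2\le\frac1{2K}\sum_c\mathrm{KL}(D_c\|D_c')$, and (c) follows. ∎

### Note S3. Proof of Theorem 1

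Throughout this note, $\mathcal D$ is convex and we assume:

> **(G)** Some learner $\mathcal A$, given $n$ samples from $G_D$, has expected risk at most $\operatorname{opt}(D)+\varepsilon$ for every $D\in\mathcal D$.

Fix a finitely supported prior on $\mathcal D$ and draw $D$ from it. Given $D$, let $U_1,U_2,\dots$ be independent records, and put $T_t=(U_1,\dots,U_t)$. For a finite random variable $W$, define

$$D^W=\mathbb E[D\mid W],\qquad \rho(W)=\mathbb E\operatorname{opt}(D^W).$$

Convexity gives $D^W\in\mathcal D$. Since $R_D$ is linear in $D$, the number $\rho(W)$ is the least expected risk of any rule based on $W$. In particular, $\rho(W,W')\le\rho(W)$.

A *state* is a pair $(t,Z)$, where $t\ge0$ is an integer and $Z$ is a finite random variable. We require that, given $D$, the later records $(U_j)_{j>t}$ are independent of $(T_t,Z)$. The *information* of the state is $I(D;Z\mid T_t)$, and its *value* is $\rho(T_t,Z)$. If $(t,Z)$ is a state and $t'\ge t$, then $(t',Z)$ is a state of no larger value.

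**Lemma 3.1 (Pinning).** *If $(t,Z)$ has information $J$, then there is $t'\in\{t,\dots,t+s-1\}$ such that $T=T_{t'}$ satisfies*

$$\mathbb E\,\mathrm{KL}\big(O_{D^{T,Z}}\,\|\,O_{D^T}\big)\le J/s.$$

*Proof.* The chain rule and the definition of a state give

$$\sum_{j=t}^{t+s-1}I(U_{j+1};Z\mid T_j)=I(U_{t+1},\dots,U_{t+s};Z\mid T_t)\le I(D;Z\mid T_t)=J.$$

Let $t'$ index the smallest term. Since $O_D$ is linear in $D$, the record $U_{t'+1}$ has law $O_{D^{T,Z}}$ given $(T,Z)$ and law $O_{D^T}$ given $T$. That term is therefore the expectation in the statement. ∎

**Lemma 3.2 (Relabeling).** *If $(t,Z)$ has information $J$ and value $v$, then there is a state $(t',Z')$ with $t'<t+s$, information at most $(\Lambda n/s)J$, and value at most $v+\varepsilon$.*

*Proof.* Take $t'$ and $T$ from Lemma 3.1. Given $(T,Z)$, let $Z'$ consist of $n$ independent samples from $G_{D^{T,Z}}$, drawn with fresh randomness. Then $(t',Z')$ is a state, and $Z'$ is independent of $D$ given $(T,Z)$. We have

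$$
\begin{aligned}
I(D;Z'\mid T)&\overset{(1)}{\le}I(Z;Z'\mid T)\\
&\overset{(2)}{\le}n\,\mathbb E\,\mathrm{KL}\big(G_{D^{T,Z}}\,\|\,G_{D^T}\big)\overset{(3)}{\le}\frac{\Lambda n}{s}J.
\end{aligned}
$$

(1) is data processing. (2) is Equation S1 with $Q_T=G_{D^T}^{\otimes n}$. (3) follows from Lemmas 2.1(b) and 3.1. For the value,

$$\rho(T,Z')\le\mathbb E\,R_D(\mathcal A(Z'))\overset{(4)}{=}\mathbb E\,R_{D^{T,Z}}(\mathcal A(Z'))\overset{(5)}{\le}\rho(T,Z)+\varepsilon\le v+\varepsilon.$$

(4) uses the conditional independence of $D$ and $Z'$. (5) applies (G) to $D^{T,Z}\in\mathcal D$, conditionally on $(T,Z)$. ∎

**Lemma 3.3.** *Under (G), $\varepsilon_{\rm part}(rs)\le r\varepsilon+\sqrt{bm(\Lambda n/s)^r}$.*

*Proof.* Let $Z_1$ consist of $n$ samples from $G_D$, independent of the records given $D$. The state $(0,Z_1)$ has information at most $n\ln|X\times Y|\le2Kmn$. By (G), its value is at most $\mathbb E\operatorname{opt}(D)+\varepsilon$.

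Apply Lemma 3.2 exactly $r-1$ times, and then Lemma 3.1 once. We obtain $Z$ and a prefix $T$ of fewer than $rs$ records with

$$\rho(T,Z)\le\mathbb E\operatorname{opt}(D)+r\varepsilon,\qquad \mathbb E\,\mathrm{KL}\big(O_{D^{T,Z}}\|O_{D^T}\big)\le\frac{2Kmn}{s}\left(\frac{\Lambda n}{s}\right)^{r-1}.$$

By Lemma 2.1(c), Jensen's inequality and $1/\kappa\le\Lambda$,

$$\rho(T)-\rho(T,Z)\le\mathbb E\max_h\big|R_{D^T}(h)-R_{D^{T,Z}}(h)\big|\le\sqrt{bm(\Lambda n/s)^r}.$$

Thus, for every finitely supported prior, some rule using only $rs$ records meets the claimed bound on average.

The minimax theorem [18] states that $\min\sup=\sup\min$ for a function that is affine on each of two convex sets, provided that the minimizing set is compact and the function is continuous on it. Randomized rules on $rs$ records form a finite-dimensional compact convex set. Finitely supported priors form a convex set, and the average excess risk is affine in both arguments. Hence a single rule meets the bound for every $D\in\mathcal D$. ∎

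*Proof of Theorem 1.* Assumption 2 and Lemma 2.1(a) give $G_D\in\mathcal D$ and $R_{G_D}=R_D$. So (G) holds for every $\varepsilon>\varepsilon_{\rm full}(n)$. Apply Lemma 3.3. ∎

### Note S4. Proof of Theorem 2

**Lemma 4.1.** *Let $y'\subseteq y\ne\emptyset$ and $\eta=|y\setminus y'|/|y|$. For every mask $A$,*

$$-2\eta\le\operatorname{Dice}(A,y')-\operatorname{Dice}(A,y)\le\eta.$$

*Proof.* Put $q=2|A\cap y'|/(|A|+|y|)$. Then $q\le\operatorname{Dice}(A,y)\le q+2\eta$. Also $(1-\eta)\operatorname{Dice}(A,y')\le q\le\operatorname{Dice}(A,y')$. Combine these inequalities with $\operatorname{Dice}\le1$. ∎

*Proof of Theorem 2.* Fix $p\in(0,1]$ and $D\in\mathcal D$. Given a sample from $G_D$, keep each class independently with probability $p$ and empty the other masks. Then delete every voxel that lies in two or more kept masks. The result has a law $D'\in\mathcal D$, and the procedure does not use knowledge of $D$.

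Condition on $x$, the clocks, $y_c$, and the event that $c$ is kept. Other masks from the same client are disjoint from $y_c$. Masks from other clients are independent of $y_c$ and retain their conditional marginals. Each voxel $v$ satisfies $\sum_{c'}D(v\in y_{c'}\mid x)\le1$. Hence each voxel of $y_c$ is deleted with probability at most $p$.

An empty mask contributes a score of zero. Lemma 4.1 therefore gives, for every $h$,

$$-2p\le S_{D'}(h)/p-S_D(h)\le p.$$

Run the full-annotation learner on the processed samples. This gives (G) for every $\varepsilon>\varepsilon_{\rm full}(n)/p+3p$. The infimum over $p$ is $2\sqrt{3\varepsilon_{\rm full}(n)}$. The family is convex, so Lemma 3.3 applies. ∎

### Note S5. Proof of Theorem 3 and Corollary 2

**Lemma 5.1.** *Consider masks of common size $L$ whose pairwise intersections have size at most $L/(2k^2)$. Any mask $y$ has Dice score at least $1/k$ with at most $2k^2$ of them. For each integer $B\ge1$, there are $2^B$ such masks in a block of $22k^4B$ voxels.*

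*Proof.* Normalize indicator vectors to unit length. The inner product of the vectors of $A$ and $y$ is $|A\cap y|/\sqrt{|A||y|}\ge\operatorname{Dice}(A,y)$. Suppose that $p$ masks have score at least $1/k$. Cauchy–Schwarz applied to the sum of their vectors gives $p^2/k^2\le p+p^2/(2k^2)$. Thus $p\le2k^2$.

For existence, put $L=2k^2B$ and $Q=11k^2$. The fraction of words in $[Q]^L$ that agree with a given word in at least $B$ positions is at most

$$\binom LBQ^{-B}\le(2e/11)^B\le2^{-B}.$$

Greedy selection gives $2^B$ words with pairwise agreement below $B$. Use their graphs in $[L]\times[Q]$ as masks. ∎

*Proof of Theorem 3.*

**Construction.** Let $\nu=\lceil\log_2(2k^3M^2)\rceil$, and let $X=\mathbb F$ be the field with $2^\nu$ elements. Fix distinct $\gamma_1,\dots,\gamma_k\in\mathbb F$. The classes are pairs $(u,j)$, with *level* $u\in\{0,\dots,r\}$ and $j\in[k]$. Put $d_0=1$ and $d_u=(M+1)(d_0+\dots+d_{u-1})$, so that $d_u\le(M+2)^u$.

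A parameter is $\theta=(\theta_0,\dots,\theta_r)$, where $\theta_u:\mathbb F\to\mathbb F^{d_u}$ is a polynomial map of degree at most $M$. Put $\sigma_0=0$. For $u\ge1$, let $\sigma_u\in\mathbb F^{d_u}$ list all coefficients of $\theta_0,\dots,\theta_{u-1}$. The *share* of class $(u,j)$ is

$$z_{u,j}(x)=\theta_u(x)+\gamma_j\sigma_u.$$

Each share has at most $B=\nu(M+2)^r$ bits. Give each class its own block of voxels from Lemma 5.1, and encode its shares injectively by masks. The model $h_\theta$ outputs the masks of its shares, and $H=\{h_\theta\}$. Labels may be arbitrary sets of voxels. There are $22k^4BK$ voxels, which gives the stated size.

**Partial annotation.** Draw $\theta$ uniformly. Let the images be uniform and the labels be $h_\theta(x)$, so that $\operatorname{opt}=0$. Consider $M$ records and one test image with a test class. The $M+1$ images are distinct except with probability at most $M^2/|\mathbb F|\le1/k$.

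Condition on the classes and on distinct images. The polynomials $\theta_0,\dots,\theta_{u-1}$ determine $\sigma_u$ and all shares below level $u$. Given these polynomials, the values of $\theta_u$ at up to $M+1$ distinct points are independent and uniform. By induction on $u$, all $M+1$ shares are independent and uniform.

The test share is thus independent of the predicted mask. By Lemma 5.1, the conditional expected score is at most $1/k+2k^2/|\mathbb F|\le2/k$. Adding the probability of a repeated image gives $\varepsilon_{\rm part}(M)\ge1-3/k$.

**Full annotation.** For a labeled image and a class $(u,j)$, list the shares whose masks have score at least $1/k$ with $y_{u,j}$. Each list has at most $2k^2$ entries. For each $u\ge1$, each $j\ne j'$, and each pair of listed shares $z,z'$ for these two classes, read

$$\frac{z-z'}{\gamma_j-\gamma_{j'}}$$

as the coefficients of $\theta_0,\dots,\theta_{u-1}$. Set the remaining polynomials to zero to obtain a candidate.

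Do this for $n_1=\lceil k\ln k\rceil$ images, and add the candidate $\theta=0$. There are at most $N_0=1+4n_1rk^6$ candidates. Output the one with the best empirical score on $n_2=\lceil k^2\ln(2N_0)\rceil$ further images. By Hoeffding's maximal inequality, this selection loses at most $\sqrt{\ln N_0/(2n_2)}\le1/k$ in expectation. Take $n=n_1+n_2$.

Now fix any law $D$ and an optimal $\theta^*$. Let $a_u$ be the mean score of $h_{\theta^*}$ over the classes of level $u$. If $a_u\le3/k$ for all $u\ge1$, then $S_D(h_{\theta^*})\le1/(r+1)+3/k$, and every output meets the bound.

Otherwise, let $u\ge1$ be the highest level with $a_u>3/k$. Call a sample *revealing* if $h_{\theta^*}$ scores at least $1/k$ on two classes of this level. On any other sample, its average score on this level is at most $2/k$. So a sample is revealing with probability greater than $1/k$.

Except with probability $(1-1/k)^{n_1}\le1/k$, one of the first $n_1$ samples is revealing. Its two correct shares give a candidate that agrees with $h_{\theta^*}$ on all levels below $u$. This candidate loses at most $1/(r+1)$ on level $u$, and at most $3/k$ in total on the higher levels. Adding the failure probability and the selection error gives $\varepsilon_{\rm full}(n)\le1/(r+1)+5/k$. ∎

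*Proof of Corollary 2.* For the upper bounds, apply Theorem 1 with $b=1$, $\Lambda=K$ and $s=\lfloor gKn/r\rfloor$. When $g\ge r$, the last term of Equation 2 is at most $\sqrt{m(2r/g)^r}$. This tends to zero for $r=\lceil1/\alpha\rceil$ in part 1, and for $r=\lceil2\ln m/((\beta-1)\ln\ln m)\rceil$ in part 2.

For the lower bound in part 1, apply Theorem 3 with $r=\lceil1/\alpha\rceil-1$, fixed $k$, and $M=\lceil m^\alpha Kn\rceil$. The size is $O(m^{\alpha r}\ln m)$, which is at most $m$ for large $m$. Every attainable constant is therefore at least

$$\frac{1-3/k}{1/(r+1)+5/k}.$$

Letting $k\to\infty$ gives $r+1=\lceil1/\alpha\rceil$.

For part 2, take $r=\lfloor\ln m/((\beta+6)\ln\ln m)\rfloor$, $k=r+1$ and $M=\lceil Kn\ln^\beta m\rceil$. For large $m$ we have $M+2\le(\ln m)^{\beta+5}$, so the size is at most $m^{(\beta+5)/(\beta+6)+o(1)}\le m$. Here $\varepsilon_{\rm full}(n)\le6/(r+1)$ and $\varepsilon_{\rm part}(M)\ge1-o(1)$. Every attainable factor is thus $\Omega(r)$. ∎

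### Note S6. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Use the construction of Note S5 with $r=1$ and $k=30$, but take two classes at level 1 and $K-2$ classes at level 0. All level-0 classes have share $\theta_0(x)$. Let $\mathcal D$ consist of the laws of $(x,h_\theta(x))$ with $x$ uniform.

One full sample determines $\sigma_1$, and hence $\theta_0$. So $\varepsilon_{\rm full}(1)\le2/K$. The argument for partial annotation does not depend on the number of classes per level, and gives $\varepsilon_{\rm part}(M)\ge0.9$. ∎

*Proof of Proposition 2.* One-way functions imply pseudorandom functions [19, 20]. In Note S5, take $r+1=k=\lambda$ and $|\mathbb F|=2^\lambda$. Replace each polynomial by a pseudorandom function $f_{\theta_u}:\mathbb F\to\mathbb F^\lambda$ with key $\theta_u\in\mathbb F$. Put $\sigma_u=(\theta_0,\dots,\theta_{u-1},0,\dots,0)\in\mathbb F^\lambda$.

Shares now have $B=\lambda^2$ bits. Choose a prime $q\in[2k^2B,4k^2B]$. Encode a share by the graph in $\mathbb F_q^2$ of the polynomial whose coefficients are its bits. These masks have size $q$ and pairwise intersections below $B$, so the list bound of Lemma 5.1 holds.

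The Guruswami–Sudan algorithm [21] takes $t$ distinct points of $\mathbb F_q^2$. In time polynomial in $t$ and $q$, it finds all polynomials of degree at most $B$ through more than $\sqrt{Bt}$ of them. A code mask $A$ with $\operatorname{Dice}(A,y)\ge1/k$ satisfies $|A\cap y|\ge\sqrt{q|y|}/k>\sqrt{B|y|}$. Hence the full-annotation learner of Note S5, reading keys in place of coefficients, runs in polynomial time. Its excess risk is at most $6/\lambda$.

For partial annotation, draw uniform keys, polynomially many records, and one test record. Their images are distinct except with negligible probability. For $u=r,r-1,\dots,0$ in turn, replace the level-$u$ shares by independent uniform ones. At step $u$ the higher levels have already been replaced, so $\theta_u$ enters only through $f_{\theta_u}$. Each step is therefore computationally indistinguishable from the previous one.

After the last step, the expected test score is at most $1/k+2k^22^{-B}$. This score is efficiently computable from the learner's output. So the original expected score is $O(1/\lambda)$, while the optimal score is 1. ∎

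## Reference

1. L. Jiang, L. Y. Ma, T. Y. Zeng, S. H. Ying. UFPS: A unified framework for partially-annotated federated segmentation in heterogeneous data distribution. arXiv:2311.09757, 2023.
2. Y. Zhou et al. Prior-aware neural network for partially-supervised multi-organ segmentation. ICCV, 2019.
3. G. Shi, L. Xiao, Y. Chen, S. K. Zhou. Marginal loss and exclusion loss for partially supervised multi-organ segmentation. *Medical Image Analysis* 70, 2021.
4. J. Zhang, Y. Xie, Y. Xia, C. Shen. DoDNet: Learning to segment multi-organ and tumors from multiple partially labeled datasets. CVPR, 2021.
5. X. Xu, P. Yan. Federated multi-organ segmentation with partially labeled data. arXiv:2206.07156, 2022.
6. I. Islam et al. Comparison of loss functions for robust deep learning-based echocardiography segmentation when learning with partially labelled data from multiple domains. arXiv:2607.05008, 2026.
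7. V. Raman, U. Subedi, A. Tewari. A characterization of multioutput learnability. *JMLR* 25, 2024.
8. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
9. B. van Rooyen, R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
10. A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. arXiv:1609.06877, 2016.
11. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 2008.
12. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
13. A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory* 68, 2022.
14. H. Hafez-Kolahi, B. Moniri, S. Kasaei. Information-theoretic analysis of minimax excess risk. arXiv:2202.07537, 2022.
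15. N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC, 2013.
16. A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.
17. A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.
18. K. Fan. Minimax theorems. *PNAS* 39, 1953.
19. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *Journal of the ACM* 33, 1986.
20. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28, 1999.
21. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45, 1999.
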